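# Towards a Simple Analysis of Active Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference labels are expensive, so a learner should spend them on the comparisons whose outcome is still in doubt. Zhao and Jun (2026) made this principle precise with an experimental design algorithm and an instance-dependent bound on its label complexity. Their analysis imports a confidence theorem for logistic regression, whose proof combines a covering argument, a matrix perturbation expansion and an implicit inequality. We give a short, self-contained proof of the same bound for the same algorithm. Once the linear noise is controlled on each arm, the Newton map sends the polytope cut out by the arm-wise confidence intervals into itself, because leverage scores sum to the dimension. Its fixed point is the maximum likelihood estimator. The resulting interval handles the warm-up, every elimination round and the final fit, so label complexity and correctness hold on a single event.

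## 1 Introduction

Reward models for aligning language models are usually fitted to pairwise comparisons under the Bradley–Terry–Luce (BTL) model (Bradley and Terry, 1952). Each comparison costs human effort. It is therefore natural to ask how many labels are needed to order every pair in a given pool correctly.

The main theorem of Zhao and Jun (2026) answers this question with an instance-dependent quantity $\rho^*$, which weighs the variance of each estimated logit against its distance from zero. Their algorithm repeatedly solves a design problem, fits a maximum likelihood estimator (MLE), and discards the pairs whose signs have been settled.

The difficult part of the analysis is the MLE. It must exist, be accurate on each pair without a factor $\sqrt d$ in the confidence width, and estimate the Fisher information well enough for the next design. Zhao and Jun take these facts from Jun et al. (2021). We show that the sample sizes already used by the algorithm allow a much shorter route.

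This note makes three contributions.

- We prove the required confidence interval with one scalar Bernstein bound per arm, one Cauchy–Schwarz estimate of the remainder, and Brouwer's theorem (Theorem 1).
- We deduce the label complexity bound at full strength, together with correctness of the returned model (Theorems 2 and 3). The algorithm keeps its original constants, and no bound on the logits is assumed.
- We show that the algorithm's burn-in parameter need not grow with $\log(1/\delta)$. For completeness, we also include a compact form of Zhao and Jun's comparison with their lower bound (Theorem 4).

**Notation.** The probability simplex on a finite set $\mathcal Z$ is $\triangle(\mathcal Z)$, and $\|z\|_A^2=z^\top Az$. The logistic function is $\psi(u)=1/(1+e^{-u})$. For $\lambda\in\triangle(\mathcal Z)$ and a list $X=(x_1,\dots,x_N)$, put

$$
V(\lambda)=\sum_z\lambda_z zz^\top,\qquad
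H(\lambda,\theta)=\sum_z\lambda_z\psi'(z^\top\theta)zz^\top,\qquad
H_X(\theta)=\sum_s\psi'(x_s^\top\theta)x_sx_s^\top .
$$

Design objectives take the value $+\infty$ at singular matrices.

## 2 Related Work

The algorithm of Zhao and Jun (2026) descends from RAGE (Fiez et al., 2019) and its logistic version (Jun et al., 2021). The only earlier proof of its guarantee that we know is the original one, which rests on Theorem 1 of Jun et al. (2021). Building on Li et al. (2017), that theorem is proved by expanding the inverse of a perturbed Hessian and bounding the perturbation in operator norm. The norm of the score is then controlled by a covering argument, and an implicit inequality is solved for the largest logit error. A net and a separate localization step also appear in the multinomial analysis of Lee and Oh (2026).

Locating an estimator as a fixed point is an established technique. Ravikumar et al. (2011) use Brouwer's theorem for entrywise bounds, and Kuchibhotla (2018) uses Banach's theorem for smooth M-estimators. Two BTL analyses are closest to ours. Chen (2023) keeps preconditioned gradient iterates inside edge-wise error bounds on a comparison graph and then proves that they converge. Li and Xu (2026) apply Brouwer's theorem for general covariates, using two localization radii and an expansion that retains the second-order bias. Both results depend on a bound for the true logits, so neither directly gives the theorem considered here.

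We borrow the self-mapping idea from this line of work. Our simplification is to use the Fisher confidence intervals themselves as the only constraints and to close the estimate with a trace identity. No concentration bound for a vector norm or a quadratic form is then needed.

The remaining ingredients are familiar. The use of $|\psi''|\le\psi'$ follows Bach (2010), and the rounding construction is classical (Pukelsheim, 2006). Mixing two designs appears, for example, in Mason et al. (2022). Comparing each round directly with an oracle design appears in Kim (2026).

## 3 Preliminaries

Each pair of responses is represented by a feature vector, called an arm. The set $\mathcal Z\subset\mathbb R^d$ has $n$ arms and spans $\mathbb R^d$, as the matrix inverses in the algorithm require. Given the past, a query of $z$ returns a fresh label $y\sim\mathrm{Bern}(\psi(z^\top\theta^*))$. Write

$$
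\Delta_z=|z^\top\theta^*|,\qquad \Delta=\min_z\Delta_z>0,\qquad \kappa_0=\min_z\psi'(z^\top\theta^*).
$$

The learner must return $\hat\theta$ with $\operatorname{sign}(z^\top\hat\theta)=\operatorname{sign}(z^\top\theta^*)$ for every arm.

If the queried arms $x_s$ span $\mathbb R^d$, the log-likelihood is strictly concave. Any solution of the score equation

$$
\sum_s\bigl(y_s-\psi(x_s^\top\theta)\bigr)x_s=0 \tag{1}
$$

is then the unique MLE.

Since $|\psi''|\le\psi'$, the function $\log\psi'$ is $1$-Lipschitz. With $e^{1/8}<4/3$ and Taylor's theorem, this gives, for $a\in\mathbb R$ and $|u|\le1/8$,

$$
\tfrac34\psi'(a)\le\psi'(a+u)\le\tfrac43\psi'(a),\qquad
|\psi(a+u)-\psi(a)-\psi'(a)u|\le\psi'(a)u^2. \tag{2}
$$

We use four classical theorems and no other outside results.

- **Bernstein.** A sum $S$ of independent centered variables, each at most $b$ in absolute value and with total variance $\sigma^2$, satisfies $\mathbb P(|S|>t)\le2\exp\bigl(-t^2/(2\sigma^2+2bt/3)\bigr)$.
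- **Brouwer.** A continuous map from a nonempty compact convex subset of $\mathbb R^d$ into itself has a fixed point.
- **Kiefer and Wolfowitz (1960).** $\min_\lambda\max_z\|z\|^2_{V(\lambda)^{-1}}=d$. This is used only for the warm-up.
- **Carathéodory.** A point in the convex hull of a subset of $\mathbb R^m$ is a convex combination of at most $m+1$ of its points. This is used only to construct a rounding routine.

### 3.1 Confidence Interval

**Theorem 1 (Confidence interval).** *Let $X$ be a fixed list of arms with independent labels and $H=H_X(\theta^*)\succ0$. For $L>0$, define*

$$
D(z)=1.8\sqrt L\,\|z\|_{H^{-1}} .
$$

*Suppose $D(z)\le1/(8\sqrt d)$ for all $z\in\mathcal Z$. Then, with probability at least $1-2ne^{-7L/6}$, the MLE $\hat\theta$ exists, is unique, and satisfies*

$$
|z^\top(\hat\theta-\theta^*)|\le D(z)\qquad\text{for all }z\in\mathcal Z .
$$

The proof is in Appendix A.1.

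### 3.2 Intuition

Consider the error vectors that satisfy the desired conclusion,

$$
K=\{v:\ |z^\top v|\le D(z)\text{ for all }z\in\mathcal Z\}.
$$

From $\theta^*+v$, take a Newton step with the Hessian frozen at $\theta^*$. The new error is a linear noise term, which does not depend on $v$, plus a Taylor remainder. With high probability the noise uses at most $7/8$ of each width. For every $v\in K$ the remainder uses at most $1/8$, because the leverage scores $\psi'(x_s^\top\theta^*)\|x_s\|^2_{H^{-1}}$ sum to $d$. The step therefore maps $K$ into itself.

Theorem 1 asks for $\|z\|^2_{H^{-1}}\lesssim1/(dL)$, whereas Jun et al. (2021) need only $1/(d+L)$. It is thus not a new proof of their theorem. The stronger requirement costs nothing here, since the algorithm below already multiplies its burn-in parameter by $L$ in every round.

## 4 Active Preference Learning via Experimental Design

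### 4.1 Optimal Allocation

Fix $\delta\in(0,1)$, a rounding tolerance $\omega\in(0,1]$, and any burn-in parameter $\gamma\ge100d$. Zhao and Jun take

$$
\gamma=\gamma(d)=64\bigl(d\log6+\log((2+t_{\rm eff})/\delta)\bigr),
$$

where $t_{\rm eff}\le n$ counts distinct arms. This exceeds $100d$ for every value of $t_{\rm eff}$. Their bound involves two oracle design values,

$$
\rho^*=\min_{\lambda}\max_{z\in\mathcal Z}\frac{\|z\|^2_{H(\lambda,\theta^*)^{-1}}}{\Delta_z^2},
\qquad
\rho_0=3\gamma\min_\lambda\max_{z\in\mathcal Z}\|z\|^2_{H(\lambda,\theta^*)^{-1}} .
$$

Let $\bar\lambda$ be the average of the two minimizers. Its information matrix dominates half of each of theirs, so

$$
\|z\|^2_{H(\bar\lambda,\theta^*)^{-1}}\le2\min\Bigl\{\rho^*\Delta_z^2,\ \frac{\rho_0}{3\gamma}\Bigr\}\qquad\text{for all }z\in\mathcal Z. \tag{3}
$$

Every round will be compared with this one design.

### 4.2 The Algorithm with Unknown $\theta^*$

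For $\ell\ge1$ and $\eta\in(0,1]$, set

$$
\varepsilon_\ell=2^{1-\ell},\qquad
L_\ell=\log\frac{2\ell^2n(n+2)}{\delta},\qquad L_0=L_1,\qquad
r(\eta)=\Bigl\lceil\frac{d(d+1)+2}{\eta}\Bigr\rceil .
$$

Given known weights $a_z>0$, the routine $\mathrm{ROUND}(\lambda,N)$ returns $N$ arms such that

$$
\sum_{s=1}^Na_{x_s}x_sx_s^\top\succeq\frac N{1+\eta}\sum_z\lambda_za_zzz^\top
\qquad\text{whenever }\eta\in(0,1],\ N\ge r(\eta). \tag{4}
$$

This is the part of Zhao and Jun's rounding guarantee that we need. Any routine satisfying it may be used, and Lemma 2 constructs one.

**Algorithm 1 (Zhao and Jun, 2026).**

1. **Warm-up.** Let $\lambda_0$ minimize $\max_z\|z\|^2_{V(\lambda)^{-1}}$, and put $N_0=\lceil3(1+\omega)\kappa_0^{-1}d\gamma L_0\rceil$. Query $X_0=\mathrm{ROUND}(\lambda_0,N_0)$, with $a_z=1$, and compute the MLE $\hat\theta_0$. Set $\mathcal Z_1=\mathcal Z$.

2. **Elimination.** For $\ell=1,2,\dots$, while $\mathcal Z_\ell\ne\emptyset$:
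   - Let $\lambda_\ell$ attain
   $$
   F_\ell=\min_\lambda\max\Bigl\{\gamma\max_{z\in\mathcal Z}\|z\|^2_{H(\lambda,\hat\theta_{\ell-1})^{-1}},\ \frac{2.4^2}{\varepsilon_\ell^2}\max_{z\in\mathcal Z_\ell}\|z\|^2_{H(\lambda,\hat\theta_{\ell-1})^{-1}}\Bigr\}. \tag{5}
   $$
   - Put $N_\ell=\max\{\lceil3(1+\omega)F_\ell L_\ell\rceil,\ r(\omega)\}$.
   - Query $X_\ell=\mathrm{ROUND}(\lambda_\ell,N_\ell)$, with $a_z=\psi'(z^\top\hat\theta_{\ell-1})$, and compute the MLE $\hat\theta_\ell$ from these labels.
   - Keep $\mathcal Z_{\ell+1}=\{z\in\mathcal Z_\ell:|z^\top\hat\theta_\ell|\le\varepsilon_\ell\}$.

3. **Final fit.** Let $Q$ be the concatenation of $X_1,X_2,\dots$. Query $Q$ afresh and return the MLE $\hat\theta$ of the new labels.

Let $\ell^*=\max\{1,\lceil\log_2(4/\Delta)\rceil\}$ and $\bar L=L_{\ell^*}$. The maximum with $1$ only keeps the statement meaningful when $\Delta\ge4$.

**Theorem 2 (Label complexity).** *There is an absolute constant $c$ such that, with probability at least $1-\delta$, the number of labels requested by Algorithm 1 is at most*

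$$
c(1+\omega)\ell^*\bar L\rho^*+c(1+\omega)\ell^*\bar L\rho_0+c(1+\omega)\kappa_0^{-1}d\gamma\bar L+c\,\ell^*r(\omega).
$$

The proof is in Appendix A.2.

**Theorem 3 (Correctness).** *On the same event, $\operatorname{sign}(z^\top\hat\theta)=\operatorname{sign}(z^\top\theta^*)$ for every $z\in\mathcal Z$.*

The proof is in Appendix A.3.

With $\gamma=\gamma(d)$, these are the label complexity and correctness theorems of Zhao and Jun. For that choice, the second and third terms grow like $\log^2(1/\delta)$. With $\gamma=100d$, the whole bound is $O(\log(1/\delta))$ on each fixed instance.

**Remark.** The argument also repairs two steps of the original proof. First, that proof bounds a minimum of a maximum of two objectives by the sum of their separate minima, although the minimizers may differ. Inequality (3) replaces this step. Second, it bounds the errors of both $\hat\theta_\ell$ and $\hat\theta$ by $\varepsilon_\ell$. These bounds and $|z^\top\hat\theta_\ell|>\varepsilon_\ell$ do not determine the sign of $z^\top\hat\theta$. We obtain $\varepsilon_\ell/2$ from the same samples, which does.

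### 4.3 Near-optimality under Bounded Logits

Let $\mathcal C$ be the set of $\theta$ with $\operatorname{sign}(z^\top\theta)\ne\operatorname{sign}(z^\top\theta^*)$ for some arm, where $\operatorname{sign}(0)=0$. Zhao and Jun's lower bound is stated in terms of

$$
T^\star_{\rm KL}=\inf_\lambda\sup_{\theta\in\mathcal C}\frac1{I_\lambda(\theta)},\qquad
I_\lambda(\theta)=\sum_z\lambda_z\,\mathrm{KL}\bigl(\mathrm{Bern}(\psi(z^\top\theta^*))\,\|\,\mathrm{Bern}(\psi(z^\top\theta))\bigr).
$$

**Theorem 4 (Zhao and Jun, 2026).** *If $\max_z\Delta_z\le B$ and $\kappa_B=\psi'(B)$, then $T^\star_{\rm KL}\ge8\kappa_B\rho^*$.*

Appendix B gives their argument in a form that needs no separate construction for singular designs.

## 5 Conclusion

The guarantees of Zhao and Jun's algorithm follow from one invariant polytope and one comparison design. The polytope gives existence of the MLE, its accuracy on each arm, and stability of the Fisher information. The comparison design bounds the cost of every round. We have not tried to remove the factor $\ell^*$ or the warm-up's dependence on $\kappa_0^{-1}$.

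# Appendix

## A Proofs

### A.1 Proof of Theorem 1

Write $\beta=1.8\sqrt L$, $\sigma_z=\|z\|_{H^{-1}}$ and $w_s=\psi'(x_s^\top\theta^*)$, so that $D(z)=\beta\sigma_z$. The set

$$
K=\{v:|z^\top v|\le D(z)\text{ for all }z\in\mathcal Z\}
$$

is convex and contains $0$. It is compact because the arms span $\mathbb R^d$. Define the continuous map

$$
T(v)=v+H^{-1}\sum_s\bigl(y_s-\psi(x_s^\top(\theta^*+v))\bigr)x_s .
$$

If $T(v)=v$, then $\theta^*+v$ solves (1) and is the unique MLE. By Brouwer's theorem, it suffices to show that $T(K)\subseteq K$ with the stated probability.

Fix an arm $z$ and put $c_s=z^\top H^{-1}x_s$. Since $H=\sum_sw_sx_sx_s^\top$,

$$
\sum_sw_sc_s^2=\sigma_z^2,\qquad \sum_sw_s\sigma_{x_s}^2=\operatorname{tr}(H^{-1}H)=d. \tag{6}
$$

For the same reason, the terms of $T(v)$ that are linear in $v$ cancel:

$$
z^\top T(v)=\underbrace{\sum_sc_s\bigl(y_s-\psi(x_s^\top\theta^*)\bigr)}_{S_z}-\sum_sc_sR_s(v),
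$$

where $R_s(v)=\psi(x_s^\top(\theta^*+v))-\psi(x_s^\top\theta^*)-w_sx_s^\top v$.

**Noise.** The sum $S_z$ does not depend on $v$. As $\operatorname{Var}(y_s)=w_s$, its variance is $\sigma_z^2$ by (6). Its terms are bounded by $|c_s|\le\sigma_z\sigma_{x_s}\le\sigma_z/(8\beta)$. Bernstein's inequality gives

$$
\mathbb P\bigl(|S_z|>\tfrac78D(z)\bigr)\le2\exp\Bigl(-\frac{(7/8)^2\beta^2}{2+7/96}\Bigr)\le2e^{-7L/6}.
$$

**Remainder.** For $v\in K$ we have $|x_s^\top v|\le D(x_s)\le1/(8\sqrt d)$. Hence (2) gives

$$
|R_s(v)|\le w_sD(x_s)^2\le\frac{\beta}{8\sqrt d}\,w_s\sigma_{x_s}.
$$

By Cauchy–Schwarz and (6),

$$
\Bigl|\sum_sc_sR_s(v)\Bigr|\le\frac\beta{8\sqrt d}\sum_sw_s|c_s|\sigma_{x_s}\le\frac\beta{8\sqrt d}\,\sigma_z\sqrt d=\tfrac18D(z).
$$

A union bound over the $n$ sums $S_z$ now shows that $T(K)\subseteq K$ with probability at least $1-2ne^{-7L/6}$. ∎

### A.2 Proof of Theorem 2

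Work on the event of Lemma 1 below.

**Number of rounds.** An arm $z\in\mathcal Z_\ell$ with $\ell\ge2$ survived round $\ell-1$. By Lemma 1(b),

$$
\Delta_z\le\varepsilon_{\ell-1}+\tfrac12\varepsilon_{\ell-1}=3\varepsilon_\ell. \tag{7}
$$

So round $\ell\ge2$ takes place only if $\Delta<4\varepsilon_\ell$, that is, $\ell<1+\log_2(4/\Delta)$. There are therefore at most $\ell^*$ rounds.

**Cost of a round.** Lemma 1(a) and (2) give $H(\bar\lambda,\hat\theta_{\ell-1})\succeq\frac34H(\bar\lambda,\theta^*)$. Evaluate the objective (5) at $\bar\lambda$ and use (3). The first entry of the maximum is at most $\frac89\rho_0$. For $\ell\ge2$, (7) bounds the second entry by $2.4^2\cdot\frac83\cdot9\rho^*\le139\rho^*$. For $\ell=1$, the second entry is at most the first, because $\varepsilon_1=1$ and $2.4^2\le\gamma$. Thus $F_\ell\le139\rho^*+\rho_0$ in every round.

**Total.** The final fit repeats each elimination round once, so the number of labels is

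$$
N_0+2\sum_{\ell\ge1}N_\ell\le4(1+\omega)\kappa_0^{-1}d\gamma\bar L+2\ell^*\Bigl(3(1+\omega)(139\rho^*+\rho_0)\bar L+r(\omega)\Bigr).
$$

This is the claimed bound, with $c=834$. ∎

### A.3 Proof of Theorem 3

On the same event the loop ends, so each arm $z$ is removed in some round $\ell$. Then $|z^\top\hat\theta_\ell|>\varepsilon_\ell$, and Lemma 1(b) gives $\Delta_z>\varepsilon_\ell/2$. By Lemma 1(c), $|z^\top(\hat\theta-\theta^*)|\le\varepsilon_\ell/2<\Delta_z$. The two signs therefore agree. ∎

**Lemma 1.** *With probability at least $1-\delta$, every MLE requested by Algorithm 1 exists, and the following hold for all rounds that take place.*

- *(a) $|z^\top(\hat\theta_\ell-\theta^*)|\le1/8$ for $\ell\ge0$ and $z\in\mathcal Z$.*
- *(b) $|z^\top(\hat\theta_\ell-\theta^*)|\le\varepsilon_\ell/2$ for $\ell\ge1$ and $z\in\mathcal Z_\ell$.*
- *(c) If the loop ends, $|z^\top(\hat\theta-\theta^*)|\le\varepsilon_\ell/2$ for $\ell\ge1$ and $z\in\mathcal Z_\ell$.*

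*Proof.* Let $D_\ell$ be the width in Theorem 1 for $X=X_\ell$ and $L=L_\ell$. Call round $\ell\ge0$ *good* if its MLE exists and satisfies (a), and also (b) when $\ell\ge1$. Condition on a history in which round $\ell$ takes place and all earlier rounds were good. The list $X_\ell$ is then fixed, and its labels are independent.

Put $M_\ell=H(\lambda_\ell,\hat\theta_{\ell-1})$ for $\ell\ge1$. For the warm-up, put $M_0=\kappa_0V(\lambda_0)$ and $F_0=d\gamma/\kappa_0$. In both cases,

$$
H_{X_\ell}(\theta^*)\succeq\frac34\cdot\frac{N_\ell}{1+\omega}M_\ell\succeq\frac94F_\ell L_\ell M_\ell. \tag{8}
$$

For $\ell\ge1$, the first inequality follows from (a) for round $\ell-1$, from (2), and from (4) with $\eta=\omega$. For $\ell=0$, it follows from $\psi'(z^\top\theta^*)\ge\kappa_0$ and (4) with $\eta=1/3$, since $N_0\ge12d^2\ge r(1/3)$. The second inequality is the choice of $N_\ell$.

By (8), $D_\ell(z)\le1.2\,\|z\|_{M_\ell^{-1}}/\sqrt{F_\ell}$. The definition (5), or Kiefer–Wolfowitz when $\ell=0$, then yields

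$$
D_\ell(z)\le\frac{1.2}{\sqrt\gamma}\le\frac1{8\sqrt d}\quad(z\in\mathcal Z),\qquad
D_\ell(z)\le\frac{1.2}{2.4}\varepsilon_\ell=\frac{\varepsilon_\ell}2\quad(\ell\ge1,\ z\in\mathcal Z_\ell). \tag{9}
$$

So Theorem 1 applies, and its conclusion makes the round good. For $\ell\ge1$, the conditional failure probability is at most

$$
2ne^{-7L_\ell/6}=\frac{\delta\,e^{-L_\ell/6}}{\ell^2(n+2)}\le\frac\delta{4\ell^2},
$$

because $e^{-L_\ell/6}\le6^{-1/6}<3/4$ and $n+2\ge3$. For the warm-up it is at most $\delta/4$.

Finally, condition on a history in which the loop has ended and all rounds were good. The list $Q$ is fixed and its labels are fresh. For each elimination round, $H_Q(\theta^*)\succeq H_{X_\ell}(\theta^*)$ and $L_1\le L_\ell$. The width for $X=Q$ and $L=L_1$ is therefore at most every $D_\ell$ with $\ell\ge1$. By (9), one more application of Theorem 1 gives existence of $\hat\theta$ and (c), except with probability $\delta/4$.

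Summing over the first fit that fails bounds the total failure probability by $\frac\delta4(2+\pi^2/6)<\delta$. ∎

**Lemma 2 (Rounding).** *For any $\lambda\in\triangle(\mathcal Z)$, weights $a_z>0$ and integer $N\ge r(1)$, some list of $N$ arms satisfies (4).*

*Proof.* Let $p=d(d+1)/2+1$. By Carathéodory's theorem in the space of symmetric matrices, there is a design $\lambda'$ on at most $p$ arms with $\sum_z\lambda'_za_zzz^\top=\sum_z\lambda_za_zzz^\top$. Take $\lceil(N-p)\lambda'_z\rceil$ copies of each arm. This uses at most $N$ entries, and the rest may be filled arbitrarily. If $N\ge r(\eta)\ge2p/\eta$ with $\eta\le1$, then $N-p\ge N(1-\eta/2)\ge N/(1+\eta)$, which gives (4). ∎

## B Comparison with the Lower Bound

### B.1 Proof of Theorem 4

Fix $\lambda$, and put $H=H(\lambda,\theta^*)$ and $m=\inf_{\theta\in\mathcal C}I_\lambda(\theta)$. We must show $1/m\ge8\kappa_B\rho^*$, so we may assume $m>0$.

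With $A(u)=\log(1+e^u)$, the divergence between logits $a$ and $b$ equals $A(b)-A(a)-A'(a)(b-a)$. This is at most $(b-a)^2/8$, since $A''\le1/4$. As $H\succeq\kappa_BV(\lambda)$, we get

$$
8\kappa_BI_\lambda(\theta^*+v)\le v^\top Hv\qquad\text{for all }v .
$$

If $z^\top v=-z^\top\theta^*$ for some arm $z$, then $\theta^*+v\in\mathcal C$, so $v^\top Hv\ge8\kappa_Bm$. Rescaling $v$ gives

$$
v^\top Hv\ge8\kappa_Bm\,\frac{(z^\top v)^2}{\Delta_z^2}\qquad\text{for all }v\in\mathbb R^d,\ z\in\mathcal Z .
$$

The arms span $\mathbb R^d$, so $H\succ0$. Taking $v=H^{-1}z$ and maximizing over $z$ yields

$$
\frac1m\ge8\kappa_B\max_z\frac{\|z\|^2_{H^{-1}}}{\Delta_z^2}\ge8\kappa_B\rho^*. \qquad ∎
$$
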